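\documentclass[preprint,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\BS}{\boldsymbol}
\newcommand{\trp}{{\sf T}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\begin{frontmatter}
\title{A short proof of local D-optimality \\ for a three-factor gamma model without intercept}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gamma models describe positive responses with a constant coefficient of variation. Idais and Schwabe (2019) found four types of locally D-optimal designs for the first order model without intercept on $[1,2]^3$ when two parameters are equal. Their proof solves a separate system of inequalities for each type, in one case by computer algebra. We derive all four cases from one identity. When the linear predictor is split suitably into two linear forms, all the designs have the same information matrix, apart from one diagonal entry. It then remains to check two moments and one sign. The same argument gives a closed form for the five-point design which those authors computed numerically, and it shows that the optimal design is unique.
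\end{abstract}

\begin{keyword}
generalized linear model \sep D-optimal design \sep model without intercept \sep equivalence theorem
\end{keyword}
\end{frontmatter}

\section{Introduction}

The gamma model is the usual generalized linear model for positive continuous responses whose standard deviation is proportional to the mean (see \citealp{MN}). Under the reciprocal link, and under every other power link, the intensity of an observation is inversely proportional to the squared linear predictor (see \citealp{AW}). The best design therefore depends on the parameters, and optimality is understood locally, at a given parameter point.

Locally D-optimal designs for gamma models were obtained by \citet{FTW} for one factor and by \citet{BS} for several factors. \citet{GIS} gave complete class results which reduce the design problem to the vertices of the experimental region. Models without intercept were studied by \citet{IS}. Their central result, Theorem~3.3, concerns three factors on $[1,2]^3$ with $\beta_2=\beta_3$. It gives three saturated designs and a family of four-point designs, each with its optimality subregion. The proof inverts a matrix for each design and solves the resulting inequalities at the vertices, using Mathematica for the four-point design. A fifth subregion was treated only numerically. Formulas for the best weights on four prescribed points are also available in \citet{TVY} and \citet[Lemma~3.1]{I}, but they leave the inequalities at the other vertices to be checked. We know of no other proof of the theorem, and of no earlier closed form on the fifth subregion.

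In the present paper the theorem is proved by hand, and the only matrix to be inverted has a constant $2\times2$ block and one further diagonal entry. The guiding idea is the classical duality between D-optimal designs and smallest covering ellipsoids (see \citealp{ST}; \citealp{T}), together with the moment conditions of \citet{J}. For covering ellipses in the plane see also \citet{SiT}. What we add is an explicit splitting of the linear predictor that yields the right ellipse in every case. No result from that theory is needed in the proofs.

Section~2 fixes the model and the notation. Section~3 contains the proof of the theorem. In Section~4 the fifth subregion is solved and uniqueness is shown. Section~5 concludes.

\section{Model, information matrix and designs}

Consider independent gamma-distributed responses with a common shape parameter. The mean $\mu$ at a point $\BS{x}=(x_1,x_2,x_3)^\trp$ of the experimental region $\mathcal{X}=[1,2]^3$ satisfies
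\[
\mu^\rho=\eta(\BS{x})=\beta_1x_1+\beta_2x_2+\beta_3x_3,
\]
where $\rho\ne0$ is known. A parameter point $\BS{\beta}=(\beta_1,\beta_2,\beta_3)^\trp$ is always required to make $\eta$ positive on $\mathcal{X}$.

A design $\xi$ is a probability measure on $\mathcal{X}$ with finite support, and $\E_\xi$ denotes the average with respect to $\xi$. Up to a constant factor, the information matrix of $\xi$ is
\begin{equation}\label{eq:M}
\BS{M}(\xi,\BS{\beta})=\E_\xi\bigl[\eta(\BS{x})^{-2}\,\BS{x}\BS{x}^\trp\bigr].
\end{equation}
A design is locally D-optimal (at $\BS{\beta}$) if it maximizes $\det\BS{M}(\xi,\BS{\beta})$ over all designs on $\mathcal{X}$. Multiplying $\eta$ by a positive constant does not change the optimal designs. For nonsingular $\BS{M}(\xi,\BS{\beta})$ the sensitivity function of $\xi$ is
\[
\psi(\BS{x})=\eta(\BS{x})^{-2}\,\BS{x}^\trp\BS{M}^{-1}(\xi,\BS{\beta})\,\BS{x}.
\]
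We need the easy half of the Equivalence Theorem of \citet{KW}, combined with the known reduction to the vertices (cf.\ \citealp{GIS}). The proof is included for completeness.

\begin{theorem}\label{th:eq}
If $\BS{M}=\BS{M}(\xi,\BS{\beta})$ is nonsingular and $\psi\le3$ at all vertices of $\mathcal{X}$, then $\xi$ is locally D-optimal (at $\BS{\beta}$).
\end{theorem}

\begin{proof}
With the norm $\|\BS{x}\|=(\BS{x}^\trp\BS{M}^{-1}\BS{x})^{1/2}$, the inequality $\psi\le3$ reads $\|\BS{x}\|\le\sqrt3\,\eta(\BS{x})$. Since a norm is convex and $\eta$ is linear, it extends from the vertices to $\mathcal{X}$. For any design $\xi'$ with information matrix $\BS{M}'$, the inequality between the geometric and arithmetic means of the eigenvalues gives
$\det(\BS{M}^{-1}\BS{M}')^{1/3}\le\frac13\mathrm{tr}(\BS{M}^{-1}\BS{M}')=\frac13\E_{\xi'}\psi\le1$.
\end{proof}

\section{First order gamma model with three factors}

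From now on let $\beta_2=\beta_3=\beta$. We work with the linear forms
\[
g=4x_1-x_2-x_3,\qquad h=x_2+x_3-x_1,\qquad d=x_2-x_3 .
\]
Table~\ref{T1} lists their values at the vertices, which are numbered as in \citet{IS}.

\begin{table}[H]
\centering
\begin{tabular}{ccccccccc}
\toprule
 &$\BS{v}_1$&$\BS{v}_2$&$\BS{v}_3$&$\BS{v}_4$&$\BS{v}_5$&$\BS{v}_6$&$\BS{v}_7$&$\BS{v}_8$\\
$\BS{x}^\trp$&$(1,1,1)$&$(2,1,1)$&$(1,2,1)$&$(1,1,2)$&$(1,2,2)$&$(2,1,2)$&$(2,2,1)$&$(2,2,2)$\\
\midrule
$g$&2&6&1&1&0&5&5&4\\
$h$&1&0&2&2&3&1&1&2\\
$d$&0&0&1&$-1$&0&$-1$&1&0\\
\bottomrule
\end{tabular}
\caption{The forms $g$, $h$ and $d$ at the vertices of $[1,2]^3$.}
\label{T1}
\end{table}

We have $3\eta=(\beta_1+\beta)g+(\beta_1+4\beta)h$. By the table, $\eta$ is positive on $\mathcal{X}$ exactly when both coefficients are positive. After rescaling we may thus assume that
\begin{equation}\label{eq:r}
\eta=g+rh,\qquad\text{where}\quad r=\frac{\beta_1+4\beta}{\beta_1+\beta}>0 .
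\end{equation}

By a \emph{splitting} we mean a decomposition $\eta=p+q$ in which $p$ and $q$ are nonzero linear combinations of $g$ and $h$ with nonnegative coefficients. Given a splitting, put
\[
t=q/\eta,\qquad c=\min\{(pq)(\BS{v}_3),\,(pq)(\BS{v}_6)\}>0 .
\]
Table~\ref{T1} shows that
\begin{equation}\label{eq:cover}
pq\ge c\,d^2\quad\text{at every vertex.}
\end{equation}
A vertex at which equality holds is called a \emph{contact vertex}. A design is \emph{symmetric} if it is unchanged when $x_2$ and $x_3$ are interchanged.

\begin{lemma}\label{lem}
Let a splitting be given, and let $\xi$ be a symmetric design supported by contact vertices. If
\begin{equation}\label{eq:mom}
\E_\xi[t]=\tfrac12\qquad\text{and}\qquad\E_\xi[t^2]=\tfrac38,
\end{equation}
then $\xi$ is locally D-optimal (at $\BS{\beta}$).
\end{lemma}

\begin{proof}
Define the matrix $\BS{L}$ by $\BS{L}\BS{x}=(p,q,d)^\trp$, so that $\BS{L}\BS{x}/\eta=(1-t,\,t,\,d/\eta)^\trp$. By (\ref{eq:mom}) we have $\E_\xi[(1-t)^2]=3/8$ and $\E_\xi[t(1-t)]=1/8$. On the support, $(d/\eta)^2=t(1-t)/c$. By symmetry, $d/\eta$ and $t\,d/\eta$ have mean zero. Hence
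\[
\BS{L}\,\BS{M}(\xi,\BS{\beta})\,\BS{L}^\trp
=\frac18\begin{pmatrix}3&1&0\\1&3&0\\0&0&1/c\end{pmatrix},
\qquad\text{with inverse}\quad
\begin{pmatrix}3&-1&0\\-1&3&0\\0&0&8c\end{pmatrix}.
\]
In particular $\BS{L}$ and $\BS{M}(\xi,\BS{\beta})$ are nonsingular, and
\begin{equation}\label{eq:psi}
\psi=\frac{3p^2-2pq+3q^2+8c\,d^2}{(p+q)^2}=3-\frac{8\,(pq-c\,d^2)}{\eta^2}.
\end{equation}
The assertion follows from (\ref{eq:cover}) and Theorem~\ref{th:eq}.
\end{proof}

The next theorem is Theorem~3.3 of \citet{IS}. The three alternatives in their part (i) are merged into one condition, which also includes the boundary $\beta=\beta_1/5$.

\begin{theorem}\label{th:main}
Let $\mathcal{X}=[1,2]^3$ and let $\BS{\beta}=(\beta_1,\beta,\beta)^\trp$ satisfy $\beta_1+\beta>0$ and $\beta_1+4\beta>0$. For $\beta_1\neq0$ put $\gamma=\beta/\beta_1$. In each of the following cases the stated design is locally D-optimal (at $\BS{\beta}$).
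\begin{enumerate}[(i)]
\item For $\beta\ge\max\{\frac15\beta_1,\,-3\beta_1\}$, the design $\xi_1^*$ with equal weights $1/3$ on $\BS{v}_2,\BS{v}_3,\BS{v}_4$.
\item For $\beta_1>0$ and $-\frac14\beta_1<\beta\le-\frac5{23}\beta_1$, the design $\xi_2^*$ with equal weights $1/3$ on $\BS{v}_3,\BS{v}_4,\BS{v}_5$.
\item For $\beta_1>0$ and $-\frac5{23}\beta_1<\beta<\frac15\beta_1$, the design $\xi_3^*$ on $\BS{v}_2,\BS{v}_3,\BS{v}_4,\BS{v}_5$ with respective weights
\[
\omega_1^*=\frac{5+23\gamma}{16(1+4\gamma)},\qquad
\omega_2^*=\omega_3^*=\frac{9(1+3\gamma)^2}{32(1+\gamma)(1+4\gamma)},\qquad
\omega_4^*=\frac{1-\gamma-20\gamma^2}{8(1+\gamma)(1+4\gamma)} .
\]
\item For $\beta_1<0$ and $-\beta_1<\beta\le-\frac65\beta_1$, the design $\xi_4^*$ with equal weights $1/3$ on $\BS{v}_2,\BS{v}_6,\BS{v}_7$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{eq:r}) the four cases are
\[
\text{(i)}\ \ \tfrac32\le r\le\tfrac{11}2,\qquad
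\text{(ii)}\ \ 0<r\le\tfrac16,\qquad
\text{(iii)}\ \ \tfrac16<r<\tfrac32,\qquad
\text{(iv)}\ \ r\ge19 .
\]
All four designs are symmetric, and we apply Lemma~\ref{lem}. An equally weighted three-point design satisfies (\ref{eq:mom}) whenever $t$ takes the values $0,\frac34,\frac34$ on its support.

Except in case (ii) we use the splitting
\begin{equation}\label{eq:split}
p=g+\varepsilon h,\qquad q=(r-\varepsilon)h,\qquad 0\le\varepsilon<r .
\end{equation}
Here $(pq)(\BS{v}_6)-(pq)(\BS{v}_3)=3(r-\varepsilon)(1-\varepsilon)$. So $\BS{v}_3,\BS{v}_4$ are contact vertices if $\varepsilon\le1$, and $\BS{v}_6,\BS{v}_7$ are contact vertices if $\varepsilon\ge1$. Moreover $\BS{v}_2$ is always a contact vertex, and $\BS{v}_5$ is one if $\varepsilon=0$.

\smallskip\noindent
(i) Take $\varepsilon=(2r-3)/8\in[0,1]$, so that $q=\frac38(1+2r)h$. At the contact vertices $\BS{v}_2,\BS{v}_3,\BS{v}_4$ the values of $t$ are $0,\frac34,\frac34$.

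\smallskip\noindent
(ii) Take $p=\varepsilon g+rh$ and $q=(1-\varepsilon)g$ with $\varepsilon=(1-6r)/4\ge0$, so that $q=\frac34(1+2r)g$. Now $(pq)(\BS{v}_6)-(pq)(\BS{v}_3)=(1-\varepsilon)(24\varepsilon+3r)>0$. Thus $\BS{v}_5,\BS{v}_3,\BS{v}_4$ are contact vertices, and the values of $t$ there are $0,\frac34,\frac34$.

\smallskip\noindent
(iii) Take $\varepsilon=0$ in (\ref{eq:split}). At the contact vertices $\BS{v}_2,\BS{v}_3,\BS{v}_4,\BS{v}_5$ the values of $t$ are $0,\frac{2r}{1+2r},\frac{2r}{1+2r},1$. In terms of $r=(1+4\gamma)/(1+\gamma)$ the weights are
\[
\omega_1^*=\frac{6r-1}{16r},\qquad
\omega_2^*=\omega_3^*=\frac{(1+2r)^2}{32r},\qquad
\omega_4^*=\frac{3-2r}{8}.
\]
They are positive and sum to one, and
\[
\E_{\xi_3^*}[t]=\frac{1+2r}{8}+\frac{3-2r}{8}=\frac12,\qquad
\E_{\xi_3^*}[t^2]=\frac{2r}{8}+\frac{3-2r}{8}=\frac38 .
\]

\noindent
(iv) Take $\varepsilon=(r-15)/4\ge1$ in (\ref{eq:split}), so that $q=\frac34(5+r)h$. At the contact vertices $\BS{v}_2,\BS{v}_6,\BS{v}_7$ the values of $t$ are $0,\frac34,\frac34$.
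\end{proof}

\begin{remark}
The numbers in (\ref{eq:mom}) have a geometric meaning. The map $\BS{x}\mapsto(2t-1,\,2\sqrt{c}\,d/\eta)$ sends the cube into the unit disc and the contact vertices to the unit circle. A design as in Lemma~\ref{lem} is mapped to a distribution with the same first and second moments as the uniform distribution on the circle. This is the condition of \citet{J} for the smallest covering ellipse.
\end{remark}

\begin{remark}
The weights in (iii) need not be known in advance. Together with $\E_\xi[1]=1$, the equations (\ref{eq:mom}) form a Vandermonde system for the masses of the three values of $t$. The weights in the next section are found in the same way.
\end{remark}

\section{Five-point designs and uniqueness}

Theorem~\ref{th:main} leaves out the range $11/2<r<19$, that is, $\beta_1<0$ and $-3<\gamma<-6/5$. On this subregion \citet[Remark~7]{IS} found the support and some weights numerically. It corresponds to $\varepsilon=1$ in (\ref{eq:split}).

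\begin{theorem}\label{th:five}
Let $\mathcal{X}=[1,2]^3$ and $\BS{\beta}=(\beta_1,\beta,\beta)^\trp$ with $\beta_1<0$ and $\gamma=\beta/\beta_1\in(-3,-\frac65)$. Then
\[
\xi_5^*=\begin{pmatrix}\BS{v}_2&\BS{v}_3&\BS{v}_4&\BS{v}_6&\BS{v}_7\\[.5ex]
\omega_1^*&\omega_2^*&\omega_2^*&\omega_3^*&\omega_3^*\end{pmatrix}
\]
is locally D-optimal (at $\BS{\beta}$), where
\[
\omega_1^*=\frac{6+7\gamma+7\gamma^2}{16\gamma^2},\qquad
\omega_2^*=\frac{(6+5\gamma)(1+3\gamma)^2}{96\gamma^2(1+\gamma)},\qquad
\omega_3^*=-\frac{(3+\gamma)(2+3\gamma)^2}{48\gamma^2(1+\gamma)} .
\]
\end{theorem}

\begin{proof}
The weights are positive on the given interval. They sum to one because
\[
(6+5\gamma)(1+3\gamma)^2-2(3+\gamma)(2+3\gamma)^2=3(1+\gamma)(9\gamma^2-7\gamma-6).
\]
Take $\varepsilon=1$ in (\ref{eq:split}). Then all five support points are contact vertices, and
\[
t(\BS{v}_2)=0,\qquad
t(\BS{v}_3)=t(\BS{v}_4)=\frac{2(r-1)}{1+2r}=\frac{2\gamma}{1+3\gamma},\qquad
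t(\BS{v}_6)=t(\BS{v}_7)=\frac{r-1}{5+r}=\frac{\gamma}{2+3\gamma}.
\]
Therefore
\[
\E_{\xi_5^*}[t]=\frac{(6+5\gamma)(1+3\gamma)-(3+\gamma)(2+3\gamma)}{24\gamma(1+\gamma)}=\frac12,\qquad
\E_{\xi_5^*}[t^2]=\frac{2(6+5\gamma)-(3+\gamma)}{24(1+\gamma)}=\frac38,
\]
and Lemma~\ref{lem} applies.
\end{proof}

\begin{remark}
At $\gamma=-2$ the weights $(\omega_1^*,\omega_2^*,\omega_3^*)$ are $(\frac5{16},\frac{25}{96},\frac1{12})$, and at $\gamma=-\frac32$ they are $(\frac5{16},\frac{49}{288},\frac{25}{144})$. The formulas reproduce all five rows of Table~2 in \citet{IS} to the four decimals given there.
\end{remark}

The identity (\ref{eq:psi}) also shows that the conditions on the parameters are necessary.

\begin{corollary}
At every parameter point with $\beta_2=\beta_3$ the locally D-optimal design on $[1,2]^3$ is unique. Hence, among such parameter points, each of the design types $\xi_1^*,\dots,\xi_5^*$ is optimal only on its stated subregion.
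\end{corollary}

\begin{proof}
Let $\xi^*$ be the design given by Theorem~\ref{th:main} or Theorem~\ref{th:five}, with sensitivity function $\psi$, and let $\xi'$ be any optimal design. Equality in the proof of Theorem~\ref{th:eq} forces $\BS{M}(\xi',\BS{\beta})=\BS{M}(\xi^*,\BS{\beta})$ and $\psi=3$ on the support of $\xi'$. Write a support point of $\xi'$ as a convex combination $\BS{x}=\sum_i\alpha_i\BS{v}_i$. Then
\[
\sqrt3\,\eta(\BS{x})=\|\BS{x}\|\le\sum_i\alpha_i\|\BS{v}_i\|\le\sqrt3\sum_i\alpha_i\eta(\BS{v}_i)=\sqrt3\,\eta(\BS{x}).
\]
As the norm is Euclidean, the vertices with $\alpha_i>0$ are proportional to each other, and they satisfy $\psi=3$. By (\ref{eq:psi}) we have $\psi<3$ at $\BS{v}_1$ and $\BS{v}_8$. No two of the other vertices are proportional, so $\BS{x}\in\{\BS{v}_2,\dots,\BS{v}_7\}$.

Put $a_i=\bigl(\xi'(\BS{v}_i)-\xi^*(\BS{v}_i)\bigr)/\eta(\BS{v}_i)^2$. Since the information matrices agree, $\sum_{i=2}^7a_iQ(\BS{v}_i)=0$ for every quadratic form $Q$. By Table~\ref{T1}, the forms $gh-2d^2$ and $d(2g-h)$ give $a_6=a_7=0$. Next, $d^2$ and $dg$ give $a_3=a_4=0$. Finally, $g^2$ and $h^2$ give $a_2=a_5=0$. Thus $\xi'=\xi^*$. The last assertion follows because the five subregions cover all $r>0$ and the five supports are different.
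\end{proof}

\section{Conclusion}

For the three-factor gamma model without intercept on $[1,2]^3$ with $\beta_2=\beta_3$, the locally D-optimal design depends only on the ratio $r$ in (\ref{eq:r}). As $r$ increases it passes through the types $\xi_2^*,\xi_3^*,\xi_1^*,\xi_5^*,\xi_4^*$, with changes at $r=1/6$, $3/2$, $11/2$ and $19$. In all five cases the sensitivity function has the form (\ref{eq:psi}), so no system of polynomial inequalities has to be solved. The assumption $\beta_2=\beta_3$ was used to express $\eta$ by two linear forms and to make the mixed moments vanish. Parameter points with three distinct components are not covered by this argument.

\end{document}
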